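\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{parskip}
\usepackage{a4wide}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\def\Pb{\mathbf{P}}
\def\Ex{\mathbf{E}}
\def\UU{\mathbb{U}}
\def\RR{\mathbb{R}}
\def\JJ{\mathbb{J}}
\def\DD{\mathcal{D}}
\def\dd{\mathrm{d}}
\def\e{\varepsilon}

\begin{document}
\title{Efficient Adaptive Filter without Identifiability\\
for Systems with Unknown Initial Values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A partially observed system with noise of size $\e$ in both equations is
studied. It may be nonlinear and multidimensional, its initial value is
unknown, and all its coefficients may depend on an unknown parameter. The
coefficients are analytic. Neither identifiability nor observability is
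assumed. First, the noise-free output is estimated on a short learning
interval. Then $O(\ln^2(1/\delta))$ single and double integrals of the residual
are computed recurrently. For every prior they reproduce the optimal filter
with accuracy $\delta+\sqrt\e$, and with accuracy $\delta$ if the system is
linear. As a consequence, $O((\ln\ln(1/\e))^2)$ equations give a filter whose
mean square error is asymptotically equivalent to the minimal one, uniformly on
the whole time interval. For analytic priors the minimal error is
$\e^{\lambda+o(1)}$ with a rational $\lambda\in[0,2]$, and all these values
occur. In the worst case the memory of the filter is optimal up to an iterated
logarithmic factor, and the memory bound fails for infinitely differentiable
coefficients.
\end{abstract}

\section{Introduction}

Let the observed process $X_t\in\RR^p$ and the hidden process $Y_t\in\RR^n$
satisfy
\begin{align}
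\dd X_t&=f(\vartheta,Y_t,t)\,\dd t+\e\,\dd W_t, & X_0&=0,\quad 0\le t\le T,
\label{X}\\
\dd Y_t&=a(\vartheta,Y_t,t)\,\dd t+\e\, b(\vartheta,Y_t,t)\,\dd V_t, & Y_0&=y_0,
\label{Y}
\end{align}
with independent standard Wiener processes $W,V$ and a known $\e\in(0,1]$. The
pair $u=(\vartheta,y_0)$ is unknown. We have to estimate $Y_t$ from
$X^t=(X_s,0\le s\le t)$. For a linear system with known $u$ this is done by the
Kalman--Bucy filter \cite{KB}. If $u$ has a prior law, the optimal filter is a
mixture of filters, one for each value of $u$ \cite{Ma}. A nonlinear system may
have no exact finite-dimensional filter even when it is known \cite{HMS}. The
aim of adaptive filtering is to come close to the optimal error with few
recurrent equations.

The usual method is to estimate $u$ and to substitute the estimator in the
filter. For parameter estimation with small noise in both equations see
\cite{Ku94,JL}. Adaptive filters based on a preliminary estimator and the
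One-step MLE-process were obtained in \cite{KZ} for small noise and in
\cite{Ku23} for large samples. The extended Kalman filter is efficient under
assumptions such as a small initial error or a strongly injective observation
function \cite{Pi}; see also \cite{MOW}. Recurrent equations for higher order
expansions, with a known initial value and small noise in the state equation
only, are given in \cite{Kur}.

The closest work is that of Kutoyants \cite{Ku25}, who treats three scalar
linear models with unknown initial values. In the model with Gaussian $y_0$ he
finds that the error of the parameter estimator has a Cauchy limit, while $y_0$
cancels from the limit error of the filter. He leaves open the definition and
the attainment of efficiency in this model. He also names the preliminary
estimator as the main difficulty for more general systems.

The substitution method needs a consistent estimator of $u$, and often there is
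none. A parameter which enters only $b$ cannot be estimated consistently as
$\e\to0$. In a linear system the same is true of every parameter when $y_0=0$;
this is the source of the Cauchy limit. If $u$ is random, the rare values close
to such singular points can determine the order of the mean square error.

In this work the problem is solved for analytic systems without any
identifiability or observability condition. The results are the following.
\begin{enumerate}
\item A system of $O(\ln^2(1/\delta))$ recurrent equations reproduces the
optimal filter with accuracy $\delta+\sqrt\e$. The equations do not depend on
the prior, and their number does not depend on $\e$ (Theorem~\ref{T1}).
\item With $\delta=1/\ln(1/\e)$ the ratio of the mean square error to the
minimal one tends to 1 uniformly in $t\in(0,T]$, whenever $y_0$ has a density
given $\vartheta$ (Theorem~\ref{T2}). For analytic priors the minimal error has
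a rational exponent, which can be any rational number in $[0,2]$
(Theorem~\ref{T3}).
\item For deterministic $u$, any filter is matched, at all $u$ simultaneously,
by a function of the same recurrent statistic (Theorem~\ref{T4}).
\item The number of bits which have to be stored is the $\e$-entropy of the set
of noise-free outputs plus $O(\ln^3(1/\delta))$. The exponent 3 cannot be
reduced, and analyticity cannot be replaced by smoothness (Theorem~\ref{T5}).
\end{enumerate}

The filter is built in three steps. On a learning interval we find a point
$\bar u$ which may be far from $u$ but has almost the same noise-free output.
Then we subtract this output from the observations. The residual is of order
$\e$, so the log-likelihood is close to a quadratic functional of it. Finally,
the kernels of this functional are replaced by polynomials, whose degree need
not grow as $\e\to0$.

The learning interval comes from \cite{KZ,Ku25}. Lemma~\ref{L1} is a version of
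the Bautin ideal argument \cite{RY}; finiteness properties of analytic families
were applied to identification in \cite{So}. Polynomial approximation of a
log-likelihood was used to get approximately sufficient statistics in
\cite{Er,HAB}, and iterated integrals of the observations were used for
filtering in \cite{LMR}. The entropy term in Theorem~\ref{T5} corresponds to the
result of \cite{HT} for regular i.i.d.\ models. Rational exponents are familiar
from singular statistical models \cite{Wa} and from volumes of subanalytic sets
\cite{CLR}.

\section{Model of observations}

In \eqref{X}, \eqref{Y} the parameter $\vartheta$ belongs to a compact subset
$\Theta$ of a Euclidean space, and $u\in\UU\subset\Theta\times\RR^n$. The system
is called \emph{linear} if $f,a$ are linear in $y$ and $b$ does not depend on
$y$. A known invertible analytic matrix in front of $\dd W_t$ can be removed by
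transforming $\dd X_t$.

Conditions $\mathcal A$. \emph{The functions $f,a,b$ are real analytic in a
neighbourhood of $\Theta\times\RR^n\times[0,T]$, and their first two derivatives
in $y$ are bounded on this set. Either $\UU$ is compact, or the system is linear
and $\UU=\Theta\times\RR^n$.}

These conditions are assumed everywhere except in Theorem~\ref{T5}(iii). Put
$\kappa=0$ for a linear system and $\kappa=\sqrt\e$ otherwise. Unless the
contrary is said, the positive constants $C,c$ depend only on $f,a,b,\UU,T$. We
write $\|\cdot\|_k$ for the $L^k$-norm of a random variable, and
$\|\cdot\|_{[0,t]}$, $\langle\cdot,\cdot\rangle_{[0,t]}$ for the norm and the
inner product of $L^2[0,t]$.

The law of $(V,X)$ for a given $u$ is $\Pb_u$. A \emph{prior} is a probability
measure $\mu$ on $\UU$ with a finite fourth moment. It defines the joint law
$\Pb$ of $(u,V,X)$. Let $\mu_t$ be the conditional law of $u$ given $X^t$, and
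\[
m_t=\Ex(Y_t|X^t),\qquad D_t=\Ex\bigl(|Y_t-m_t|^2\,\big|\,X^t\bigr),\qquad
\mathcal R_t=\Ex D_t .
\]
Thus $\mathcal R_t$ is the minimal mean square error over all filters.

Let $y_u(t)$ be the solution of \eqref{Y} for $\e=0$ and let
$S_u(t)=f(\vartheta,y_u(t),t)$ be the noise-free output. Denote by
$A_u,F_u,B_u$ the values of $\partial_ya,\partial_yf,b$ at
$(\vartheta,y_u(t),t)$. Put $Z_t=\e^{-1}(Y_t-y_u(t))$ and
\[
\dd\bar Z_t=A_u\bar Z_t\,\dd t+B_u\,\dd V_t,\quad \bar Z_0=0,\qquad
\zeta_t=\frac{f(\vartheta,Y_t,t)-S_u(t)}{\e}-F_u(t)\bar Z_t .
\]
The Taylor formula and the inequalities of Burkholder and Gr\"onwall give the
standard estimates
\begin{equation}\label{lin}
\Bigl\|\sup_t|\bar Z_t|\Bigr\|_k\le C\sqrt k,\qquad
\Bigl\|\sup_t\bigl(|Z_t-\bar Z_t|+|\zeta_t|\bigr)\Bigr\|_k\le C_k\kappa^2,
\qquad k\ge2,
\end{equation}
uniformly in $u$ and $\e$. We also need the solutions of
\begin{align*}
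\gamma_u'&=A_u\gamma_u+\gamma_uA_u^\top-\gamma_uF_u^\top F_u\gamma_u+B_uB_u^\top,
&\gamma_u(0)&=0,\\
\Phi_u'&=(A_u-\gamma_uF_u^\top F_u)\Phi_u, &\Phi_u(0)&=\mathrm{Id}.
\end{align*}
Solutions of analytic differential equations are analytic in time and in
parameters. Hence there is a closed filled ellipse $\DD\subset\mathbb C$ with
foci $0,T$ such that $S_u,F_u,\gamma_u,\Phi_u^{\pm1}$ are holomorphic in $(u,t)$
near $\UU\times\DD$. This includes the linear case, where $S_u$ is linear in
$y_0$ and the other functions do not depend on $y_0$. The supremum norm on $\DD$
or $\DD^2$ is denoted by $\|\cdot\|_\DD$.

\subsection{Preliminary estimator}

For an integer $\nu\ge1$ let $\Pi_\sigma$ be the orthogonal projection in
$L^2([0,\sigma];\RR^p)$ on the polynomials of degree less than $\nu$. Put
$g^\perp=g-\Pi_\sigma g$.

\begin{lemma}\label{L1}
There exist $\nu$ and $\tau_0\in(0,T\wedge1]$ such that for all $u,v\in\UU$ and
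$0<\sigma\le\tau_0$ the function $g=S_u-S_v$ satisfies
\[
\|g\|_\DD\le C\sigma^{-\nu}\|\Pi_\sigma g\|_{[0,\sigma]},\qquad
\sup_{[0,\sigma]}\bigl(|g^\perp|+\sigma|(g^\perp)'|\bigr)\le
C\sqrt\sigma\,\|\Pi_\sigma g\|_{[0,\sigma]}.
\]
\end{lemma}

\begin{proof}
In the linear case both inequalities are homogeneous in the pair of initial
values, so we may suppose that $\UU$ is compact. Write $x=(u,v)$ and let
$g_j(x)$ be the Taylor coefficients of $s\mapsto g(x,s)$ at $s=0$. We first show
that for some $\nu$
\begin{equation}\label{Bautin}
\|g(x,\cdot)\|_\DD\le Cg_*(x),\qquad g_*(x)=\max_{j<\nu}|g_j(x)| .
\end{equation}
By compactness it suffices to prove this near a fixed point $x_0$.

Take a complex ball $O$ centred at $x_0$ such that $g$ is holomorphic and
bounded near $O\times\DD$. The local ring of holomorphic germs at $x_0$ is
Noetherian. Therefore the ideal $\mathcal I$ generated by the components of all
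$g_j$ is generated by those with $j<\nu$, for some $\nu$. By Krull's
intersection theorem $\mathcal I=\bigcap_k(\mathcal I+\mathfrak m^k)$, where
$\mathfrak m$ is the maximal ideal. So $\mathcal I$ is defined by linear
equations, each of which involves finitely many Taylor coefficients at $x_0$.

This has two consequences. The bounded holomorphic functions on $O$ whose germs
lie in $\mathcal I$ form a Banach space $E$ for the supremum norm. Moreover, the
components of $g(\cdot,s)$ belong to $E$ for all $s\in\DD$. Indeed, the left side
of each equation is a holomorphic function of $s$ with zero Taylor series at
$s=0$. The sets
\[
E_k=\{\varphi\in E:\ |\varphi(x)|\le kg_*(x)\ \text{ for }x\in O,\
|x-x_0|\le1/k\}
\]
are closed, convex and symmetric, and they cover $E$. By Baire's theorem one of
them contains a ball centred at zero. This proves \eqref{Bautin}.

Write $g=P+Q$, where $P$ is the Taylor polynomial of degree less than $\nu$. For
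small $\sigma$, \eqref{Bautin} and Cauchy's inequalities give
$|Q|+\sigma|Q'|\le C\sigma^\nu g_*$ on $[0,\sigma]$. By scaling, $\Pi_\sigma Q$
satisfies the same bound, and $\|P\|_{[0,\sigma]}\ge c\sigma^{\nu-1/2}g_*$.
Hence $\|\Pi_\sigma g\|_{[0,\sigma]}\ge c\sigma^{\nu-1/2}g_*$ if $\tau_0$ is
small. Since $g^\perp=Q-\Pi_\sigma Q$, both inequalities follow.
\end{proof}

Let $\sigma\le\tau_0$ and let $e_j$, $j<\nu$, be the orthonormal polynomials on
$[0,\sigma]$. The polynomial
$\hat S_\sigma=\sum_{j<\nu}e_j\int_0^\sigma e_j\,\dd X$ is determined by the
values at $t=\sigma$ of the processes
\begin{equation}\label{M}
\dd M_j(t)=t^j\,\dd X_t,\qquad M_j(0)=0,\qquad 0\le j<\nu .
\end{equation}
Identify the range of $\Pi_\sigma$ isometrically with $\RR^{l}$, $l=p\nu$. Under
$\Pb_u$ we have
\begin{equation}\label{hatS}
\hat S_\sigma=\Pi_\sigma S_u+\e(\mathcal G+\mathcal G'),
\end{equation}
where $\mathcal G$ is a standard Gaussian vector. The vector $\mathcal G'$ is
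independent of $\mathcal G$, and its moments are bounded by \eqref{lin}.

Fix a finite or countable list $\UU_\e\subset\UU$ such that the functions $S_v$,
$v\in\UU_\e$, form an $\e$-net of $\{S_u:u\in\UU\}$ in $L^2[0,T]$. For compact
$\UU$ we take a list of the minimal length $\mathcal N(\e)$. The preliminary
estimator $\bar u=\bar u_\sigma$ is the first $v\in\UU_\e$ such that
\[
\|\hat S_\sigma-\Pi_\sigma S_v\|_{[0,\sigma]}\le
\inf_{u\in\UU}\|\hat S_\sigma-\Pi_\sigma S_u\|_{[0,\sigma]}+2\e .
\]
For $u\in\UU$ put
\[
\xi^u_t=\frac1\e\Bigl(X_t-\int_0^tS_u\,\dd s\Bigr),\qquad
w_u=\frac{S_u-S_{\bar u}}{\e},\qquad
\Gamma_u=1+\sigma^{-1/2}\sup_{s\le\sigma}|\xi^u_s| .
\]
Integrals of smooth functions with respect to $X$ or $\xi^u$ are defined
pathwise by integration by parts, so these functions may depend on $\bar u$.

\begin{proposition}\label{P1}
For every $u\in\UU$ and every path $X$
\[
\|w_u\|_\DD\le C\sigma^{-\nu}\Gamma_u,\qquad
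\sup_{[0,\sigma]}\bigl(|w_u^\perp|+\sigma|(w_u^\perp)'|\bigr)
\le C\sqrt\sigma\,\Gamma_u .
\]
\end{proposition}

\begin{proof}
Integration by parts gives
$\|\hat S_\sigma-\Pi_\sigma S_u\|_{[0,\sigma]}\le C\e\Gamma_u$. By the definition
of $\bar u$ we get $\|\Pi_\sigma w_u\|_{[0,\sigma]}\le C\Gamma_u$. Now apply
Lemma~\ref{L1}.
\end{proof}

\begin{remark}\label{R1}
{\rm For fixed $\sigma$, all moments of
$\e^{-1}\sup_{t\le T}|S_{\bar u}(t)-f(\vartheta,Y_t,t)|$ are therefore bounded
uniformly in $u$. The output is always estimated at the rate $\e$, however badly
$u$ is estimated. This explains why the heavy tails found in \cite{Ku25} need
not pass to the filter.}
\end{remark}

\subsection{Adaptive filter}

\subsubsection{Recurrent equations}

Let $\bar\Pb_u$ be the law of $(V,X)$ in the linearized model
$\dd\xi^u_t=F_u\bar Z_t\,\dd t+\dd W_t$. For linear systems $\bar\Pb_u=\Pb_u$.
Put
\[
K_u(s,r)=\Phi_u(s)\Phi_u(r)^{-1}\gamma_u(r)F_u(r)^\top,\qquad
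H_u(s,r)=F_u(s)K_u(s,r).
\]
The Kalman--Bucy filter gives
$z_t=\bar\Ex_u(\bar Z_t|X^t)=\int_0^tK_u(t,r)\,\dd\xi^u_r$. The log-density of
$\xi^u$ with respect to the Wiener measure on $[0,t]$ is
$\int_0^t(F_uz)^\top\dd\xi^u-\frac12\|F_uz\|^2_{[0,t]}$; see
\cite[Chapters 7 and 10]{LS}. Introduce the notation
\begin{gather*}
\JJ_\sigma^t(G;\xi)=\int_\sigma^t\dd\xi_s^\top\int_\sigma^sG(s,r)\,\dd\xi_r,\qquad
c_u=\frac12\int_0^t\!\int_0^s\operatorname{tr}\bigl(H_u^\top H_u\bigr)(s,r)\,\dd r\,\dd s,\\
G_u(s,r)=H_u(s,r)-\int_s^tH_u(x,s)^\top H_u(x,r)\,\dd x,
\end{gather*}
where the dependence of $c_u,G_u$ on $t$ is omitted. Apply the It\^o formula to
$|F_uz|^2$ and change the order of integration. We find that the log-density of
$X^t$ under $\bar\Pb_u$ with respect to the law of $\e W$ is
\begin{equation}\label{ell}
\ell_t(u)=\frac1{\e^2}\int_0^tS_u^\top\dd X-\frac{1}{2\e^2}\|S_u\|_{[0,t]}^2
+\JJ_0^t(G_u;\xi^u)-c_u .
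\end{equation}
Since $\DD$ is convex, $K_u$ and $G_u$ are holomorphic and bounded on $\DD^2$,
uniformly in $u$ and $t$.

Let $P_j$ be the Chebyshev polynomials of $[0,T]$. For $\varphi$ holomorphic on
$\DD$ or $\DD^2$, let $\varphi^N$ be its Chebyshev series truncated at degree $N$
in each variable. The coefficients decay geometrically (see
\cite[Chapter 8]{Tr}; in two variables apply this twice). So the sum of their
absolute values is at most $C\|\varphi\|_\DD$, and for some $q<1$
\begin{equation}\label{Cheb}
\|\varphi-\varphi^N\|_{C^1}\le Cq^N\|\varphi\|_\DD\qquad
\text{on }[0,T]\text{ or }[0,T]^2 .
\end{equation}

Fix a small $\delta>0$. Put $\tau=\delta^4$ and let $N$ be the least integer with
$q^N\tau^{-2\nu}\le\delta^2$. Then $N=O(\ln(1/\delta))$. On $[0,\tau]$ we solve
\eqref{M}. At the moment $\tau$ we compute $\bar u=\bar u_\tau$. For $t>\tau$ we
solve, from zero initial values,
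\begin{equation}\label{rec}
\dd\eta_t=\frac{\dd X_t-S_{\bar u}(t)\,\dd t}{\e},\qquad
\dd I_j=P_j(t)\,\dd\eta_t,\qquad
\dd I_{jk}=P_j(t)\,\dd\eta_t\,I_k^\top,\qquad 0\le j,k\le N .
\end{equation}
With $\sigma=t\wedge\tau$, the state of the filter is
$\Xi_t=(M_j(\sigma),I_j(t),I_{jk}(t))$. Its dimension is $O(\ln^2(1/\delta))$ for
all $\e$, and it does not involve the prior.

To define the output take $\bar u=\bar u_\sigma$, put
$\hat e=\e^{-1}(\hat S_\sigma-\Pi_\sigma S_{\bar u})$ and
\begin{align*}
h_u(s)&=w_u(s)-\int_\sigma^sG_u(s,r)w_u(r)\,\dd r-\int_s^tG_u(r,s)^\top w_u(r)\,\dd r,\\
d_u&=\int_\sigma^t\!\int_\sigma^sw_u(s)^\top G_u(s,r)w_u(r)\,\dd r\,\dd s
-\frac12\int_\sigma^t|w_u|^2\dd s-c_u,\\
\ell^\star_t(u)&=\langle\hat e,w_u\rangle_{[0,\sigma]}
-\frac12\|\Pi_\sigma w_u\|_{[0,\sigma]}^2
+\int_\sigma^t(h_u^N)^\top\dd\eta+\JJ_\sigma^t(G_u^N;\eta)+d_u,\\
m^\star_t(u)&=y_u(t)+\e\int_\sigma^tK_u^N(t,r)\,\dd\eta_r
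-\e\int_\sigma^tK_u(t,r)w_u(r)\,\dd r .
\end{align*}
For $t\le\tau$ the integrals over $[\sigma,t]$ vanish. For $t>\tau$ the
stochastic integrals are linear combinations of the entries of $I_j(t)$ and
$I_{jk}(t)$. So $\ell_t^\star(u)$ and $m_t^\star(u)$ depend on the observations
only through $\Xi_t$. The adaptive filter for the prior $\mu$ is
\begin{equation}\label{filter}
\mu_t^\star(\dd u)=\frac{e^{\ell_t^\star(u)}\mu(\dd u)}{\int e^{\ell^\star_t}\dd\mu},
\qquad m_t^\star=\int m_t^\star(u)\,\mu_t^\star(\dd u).
\end{equation}
These integrals are finite almost surely by the next lemma.

\subsubsection{Error of approximation}

\begin{lemma}\label{L2}
There is a statistic $\bar\ell_t$, not depending on $u$, such that
\[
\ell_t^\star(u)=\ell_t(u)-\bar\ell_t+\Delta,\qquad
m_t^\star(u)=y_u(t)+\e(z_t+\Delta'),
\]
where $\|\Delta\|_k+\|\Delta'\|_k\le Ck\delta^2$ under $\bar\Pb_u$ for all
$k\ge2$. In particular, $\bar\Ex_u\exp(c|\Delta|/\delta^2)\le2$.
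\end{lemma}

\begin{proof}
We omit the index $u$. Let $\bar\ell_t$ be the sum of the first two terms of
\eqref{ell} at the point $\bar u$. The sum of these terms at $u$, minus
$\bar\ell_t$, equals
$\int_0^tw^\top\dd\xi^{\bar u}-\frac12\|w\|^2_{[0,t]}$. Here
$\dd\xi^{\bar u}=\dd\xi+w\,\dd s$, and this is $\dd\eta$ on $[\sigma,t]$. On
$[0,\sigma]$ write $w=\Pi_\sigma w+w^\perp$. In $\JJ_\sigma^t(G;\xi)$ substitute
$\dd\xi=\dd\eta-w\,\dd s$. Comparison with $\ell^\star_t$ gives
$\Delta=\Delta_1+\Delta_2+\Delta_3$, where
\begin{align*}
\Delta_1&=-\int_0^\sigma(w^\perp)^\top\dd\xi-\frac12\|w^\perp\|^2_{[0,\sigma]},\qquad
\Delta_2=-\int_0^t\dd\xi_s^\top\int_0^{s\wedge\sigma}G(s,r)\,\dd\xi_r,\\
\Delta_3&=\int_\sigma^t(h^N-h)^\top\dd\eta+\JJ_\sigma^t(G^N-G;\eta).
\end{align*}
By \eqref{lin}, $\|\Gamma\|_k+\|\sup|\xi|\|_k\le C\sqrt k$. The constant in
Burkholder's inequality for continuous martingales is $O(\sqrt k)$ \cite{Da}.
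Hence for any continuous adapted process $U$ and any $t'\le t$
\begin{equation}\label{BDG}
\Bigl\|\int_{t'}^tU^\top\dd\xi\Bigr\|_k\le C\sqrt k\,\bigl\|\sup|U|\bigr\|_{2k}.
\end{equation}

Proposition~\ref{P1} and integration by parts give
$|\Delta_1|\le C\sigma\Gamma^2$. The inner integral in $\Delta_2$ is bounded by
$C\sqrt\sigma\,\Gamma$, so $\|\Delta_2\|_k\le Ck\sqrt\sigma$ by \eqref{BDG}.
Recall that $\sqrt\sigma\le\delta^2$.

The term $\Delta_3$ is present only if $\sigma=\tau$. Put
$\eta^*=\sup|\eta|+\|w\|_\DD$. By Proposition~\ref{P1},
$\|\eta^*\|_k\le C\sqrt k\,\tau^{-\nu}$. Since $\|h\|_\DD\le C\|w\|_\DD$, the
first integral in $\Delta_3$ is bounded by $Cq^N(\eta^*)^2$ by \eqref{Cheb}. The
inner integral in the second term is bounded by $Cq^N\eta^*$. In the outer
integral we use $\dd\eta=\dd\xi+w\,\dd s$ and \eqref{BDG}. Thus
$\|\Delta_3\|_k\le Ckq^N\tau^{-2\nu}\le Ck\delta^2$.

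Finally,
\[
\Delta'=-\int_0^\sigma K(t,r)\,\dd\xi_r+\int_\sigma^t(K^N-K)(t,r)\,\dd\eta_r .
\]
The two terms are bounded by $C\sqrt\sigma\,\Gamma$ and $Cq^N\eta^*$. The
exponential moment follows from the series of the exponential function.
\end{proof}

Below $\|\cdot\|_{\rm var}$ is the total variation norm, that is, the supremum of
the integrals of functions bounded by 1.

\begin{theorem}\label{T1}
There is $\delta_0>0$ such that for all $\delta\le\delta_0$, $\e\in(0,1]$,
$t\in(0,T]$ and all priors $\mu$
\begin{align}
\Ex\|\mu_t^\star-\mu_t\|_{\rm var}&\le C(\delta+\kappa),\label{TV}\\
\Ex|m_t^\star-m_t|^2&\le C(\delta+\kappa)^2\bigl(\|D_t\|_{1+\delta}+\e^2\bigr).
\label{MS}
\end{align}
\end{theorem}

\begin{proof}
Consider the laws $\Pb$ and $\bar\Pb$ of $(u,V,X^t)$ in the true and in the
linearized model, and put $\rho_0=\dd\bar\Pb/\dd\Pb$. Given $(u,V)$, they differ
by a shift of the Wiener process with derivative $\zeta$. So under each of them
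$\ln\rho_0$ has the form $-\int_0^t\zeta^\top\dd W\mp\frac12\|\zeta\|^2_{[0,t]}$,
and $\|\ln\rho_0\|_k\le C_k\kappa^2$. By \eqref{lin} and Markov's inequality, the
event $\Omega_0=\{|\ln\rho_0|\le\kappa,\ |Z_t-\bar Z_t|\le\kappa\}$ satisfies
\begin{equation}\label{bad}
\Pb(\Omega_0^c)+\bar\Pb(\Omega_0^c)\le C_j\kappa^j\qquad\text{for every }j\ge1 .
\end{equation}

Put $\rho=\rho_0e^\Delta$ and $Y^\star=y_u(t)+\e(\bar Z_t+\Delta')$, and write
$\Ex^X=\Ex(\cdot|X^t)$. Under $\bar\Pb$ the posterior law of $u$ is proportional
to $e^{\ell_t(u)}\mu(\dd u)$, and $\bar\Ex(Y^\star|u,X^t)=m_t^\star(u)$. By the
Bayes formula
\begin{equation}\label{Bayes}
\mu_t^\star(\varphi)=\frac{\Ex^X[\rho\,\varphi(u)]}{\Ex^X\rho},\qquad
m_t^\star=\frac{\Ex^X[\rho Y^\star]}{\Ex^X\rho}.
\end{equation}

Let $(\rho',Y')$ equal $(\rho,Y^\star)$ on $\Omega_0$ and $(1,Y_t)$ on
$\Omega_0^c$. Put $R=\Ex^X\rho'$, $\beta=\delta+\kappa$ and $k=1+1/\delta$. On
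$\Omega_0$ we have $\dd\Pb\le e\,\dd\bar\Pb$. Also $8k\le c/\delta^2$ if
$\delta_0$ is small. Lemma~\ref{L2}, Jensen's inequality and the bound
$|\rho'-1|\le(1+\rho')|\ln\rho'|$ therefore give, under $\Pb$,
\begin{equation}\label{mom}
\|\rho'\|_{8k}+\|1/R\|_{8k}\le C,\qquad\|\rho'-1\|_{4k}\le C\beta,\qquad
\|Y'-Y_t\|_8\le C\e\beta .
\end{equation}

By \eqref{Bayes},
$\mu^\star_t(\varphi)-\mu_t(\varphi)=\Ex^X[(\rho-1)(\varphi-\mu_t^\star(\varphi))]$.
Hence the left side of \eqref{TV} is at most
\[
2\Ex|\rho-1|\le2\Ex|\rho'-1|+2\Pb(\Omega_0^c)+2\bar\Ex[e^\Delta;\Omega_0^c]\le C\beta .
\]

To prove \eqref{MS} put $m'=\Ex^X[\rho'Y']/R$. Since $\Ex^X(Y_t-m_t)=0$,
\[
m'-m_t=R^{-1}\Ex^X[(\rho'-1)(Y_t-m_t)]+R^{-1}\Ex^X[\rho'(Y'-Y_t)].
\]
The second term has $L^2$-norm at most $C\e\beta$ by \eqref{mom}. The first is
bounded by $\chi\sqrt{D_t}$, where $\chi=R^{-1}(\Ex^X(\rho'-1)^2)^{1/2}$ and
$\|\chi\|_{2k}\le C\beta$. The exponents $k$ and $1+\delta$ are conjugate, so
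\[
\Ex|m'-m_t|^2\le C\beta^2\bigl(\|D_t\|_{1+\delta}+\e^2\bigr).
\]
For linear systems $m'=m_t^\star$, and the proof is complete.

For nonlinear systems $\UU$ is compact. Integration by parts gives
$\sup_u|m_t^\star(u)|\le C(1+\sup|X|)$. So $m_t^\star$ has bounded moments under
$\Pb$ and $\bar\Pb$, and $Y^\star$ has bounded moments under $\bar\Pb$. By
\eqref{Bayes},
\[
R\,(m_t^\star-m')=\Ex^X\bigl[\mathbf 1_{\Omega_0^c}
\{(m_t^\star-Y_t)-\rho(m_t^\star-Y^\star)\}\bigr].
\]
Put $\omega=|m_t^\star-m'|$. H\"older's inequality and \eqref{bad} give
$\Ex[R\omega]\le C\kappa^{12}$. By \eqref{mom}, $\|\omega\|_4\le C$. Therefore
\[
\Ex\omega^2\le\bigl(\Ex[R\omega]\bigr)^{1/2}\bigl(\Ex[\omega^3/R]\bigr)^{1/2}
\le C\kappa^6=C\kappa^2\e^2 .\qedhere
\]
\end{proof}

\subsection{Asymptotic efficiency}

In this subsection $\e$ is small and $\delta=1/\ln(1/\e)$. The dimension of
$\Xi_t$ is then $O((\ln\ln(1/\e))^2)$.

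\subsubsection{Random initial value}

We need a two-point bound. Denote by $Y^u$ the solution of \eqref{Y}, regarded as
a function of $V$. By \eqref{lin}, the Kullback--Leibler divergence $\mathcal K$
between $\Pb_u$ and $\Pb_v$ is at most $C+C\e^{-2}\|S_u-S_v\|^2_{[0,T]}$. The
total mass of the minimum $\Pb_u\wedge\Pb_v$ is at least $\frac12e^{-\mathcal K}$
\cite[Lemma 2.6]{Ts}. Hence
\begin{equation}\label{two}
\|S_u-S_v\|_{[0,T]}\le C_0\e\quad\Longrightarrow\quad
\|\Pb_u\wedge\Pb_v\|_{\rm var}\ge c(C_0)>0 .
\end{equation}

\begin{theorem}\label{T2}
Suppose that under $\mu$ the conditional law of $y_0$ given $\vartheta$ has a
density. Then for all small $\e$ we have $\inf_t\mathcal R_t\ge c\e^2$ and
\[
1\le\sup_{0<t\le T}\frac{\Ex|m_t^\star-Y_t|^2}{\mathcal R_t}\le
1+\frac{C_\mu}{\ln^2(1/\e)} .
\]
\end{theorem}

\begin{proof}
We have $\|D_t\|_2\le C_\mu$. Interpolation with $\theta=2\delta/(1+\delta)$
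gives
\[
\|D_t\|_{1+\delta}\le\mathcal R_t^{1-\theta}\|D_t\|_2^\theta\le
C_\mu\e^{-4\delta}(\mathcal R_t+\e^2)=C_\mu e^4(\mathcal R_t+\e^2).
\]
So by \eqref{MS}, for every prior,
\begin{equation}\label{excess}
\Ex|m_t^\star-Y_t|^2-\mathcal R_t=\Ex|m_t^\star-m_t|^2\le
C_\mu\delta^2(\mathcal R_t+\e^2).
\end{equation}

It remains to bound $\mathcal R_t$ from below. Let $v$ be obtained from $u$ by
adding $\e$ to the first coordinate of $y_0$, and suppose that $u,v\in\UU$. By
Gr\"onwall's lemma $\|S_u-S_v\|_{[0,T]}\le C\e$ and $|y_u(t)-y_v(t)|\ge c\e$. The
coefficients $A_u,B_u$ are uniformly continuous in $u$. So by \eqref{lin} the
difference of the variables $Z_t$ for $u$ and $v$ tends to zero in probability,
uniformly in $u$ and $t$. With \eqref{two} this gives
\[
\Ex_u|m_t-Y_t^u|^2+\Ex_v|m_t-Y_t^v|^2\ge
\frac12\int|Y_t^u-Y_t^v|^2\,\dd(\Pb_u\wedge\Pb_v)\ge c\e^2 .
\]
Let $\pi$ be the conditional density of $y_0$, extended by zero outside $\UU$.
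Multiply the last inequality by $\pi(u)\wedge\pi(v)$ and integrate with respect
to $\dd y_0$ and the law of $\vartheta$. The left side becomes at most
$2\mathcal R_t$. The integral of $\pi(u)\wedge\pi(v)$ tends to 1 by continuity of
translations in $L^1$.
\end{proof}

\begin{remark}
{\rm The model with Gaussian initial value from \cite{Ku25} satisfies Conditions
$\mathcal A$. In it $\mathcal R_t=O(\e^2)$ for $t>0$ by Remark~\ref{R1}. The
averaged loss $\Ex|\tilde m-\Ex(Y_t|\vartheta,X^t)|^2$ of a filter $\tilde m$
differs from $\Ex|\tilde m-Y_t|^2$ by a term which does not depend on
$\tilde m$. By \eqref{excess}, $m_t^\star$ minimizes this loss up to $o(\e^2)$
for every prior on $\vartheta$.}
\end{remark}

In general the minimal error is not of order $\e^2$. This is the reason for
stating Theorem~\ref{T2} as a ratio.

\begin{theorem}\label{T3}
Let $\UU$ be a compact box and let $\mu$ have a density which is analytic near
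$\UU$. For every $t\in(0,T]$ there is a rational $\lambda\in[0,2]$ such that
$\mathcal R_t=\e^{\lambda+o(1)}$ as $\e\to0$. Every rational number in $[0,2]$
occurs.
\end{theorem}

\begin{proof}
Here the constants may depend on $t$ and $\mu$. Put $\sigma=t\wedge\tau_0$,
$s(u)=\Pi_\sigma S_u\in\RR^l$ and $g(u)=y_u(t)$. For $x\in\RR^l$ and $0<r<1/2$
let $E_{x,r}=\{u:|s(u)-x|\le r\}$ and
\[
\mathcal V=\mu(E_{x,r}),\quad
\mathcal W=\frac12\iint_{E_{x,r}^2}|g(u)-g(v)|^2\mu(\dd u)\mu(\dd v),\quad
\Lambda(r)=r^2+r^{-l}\int\frac{\mathcal W}{\mathcal V}\,\dd x,
\]
with $0/0=0$. The last integral may be restricted to a fixed box. Since
$\mathcal W\le C\mathcal V^2$, we have $r^2\le\Lambda(r)\le C$. We claim that for
any $\alpha\in(0,1)$ and small $\e$
\begin{equation}\label{sand}
c\Lambda(\e)\le\mathcal R_t\le C_\alpha\e^{-l\alpha}\Lambda(\e^{1-\alpha}).
\end{equation}

Put $Q(u)=\Ex_u|m_t-g(u)|^2$. For $u,v\in E_{x,\e}$, Lemma~\ref{L1} and
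\eqref{two} give $Q(u)+Q(v)\ge c|g(u)-g(v)|^2$. Integration over $E_{x,\e}^2$
gives $\int_{E_{x,\e}}Q\,\dd\mu\ge c\mathcal W/\mathcal V$. Now integrate in $x$
and use $\int Q\,\dd\mu\le2\mathcal R_t+C\e^2$ and $\mathcal R_t\ge c\e^2$. This
proves the left inequality.

For the right one take $r=\e^{1-\alpha}$ and $x=\hat S_\sigma$. Estimate $g(u)$
by the $\mu$-average of $g$ over $E_{x,r}$, or by zero if $\mathcal V=0$. By
\eqref{hatS}, the density of $\hat S_\sigma$ under $\Pb_u$ is at most $\e^{-l}$,
and $\Pb_u(|\hat S_\sigma-s(u)|>r)\le C_\alpha\e^2$. So the mean square error is
at most $C_\alpha\e^2+\e^{-l}\int(\mathcal W/\mathcal V)\,\dd x$. Together with
$\Ex|Y_t-g(u)|^2\le C\e^2$ this proves \eqref{sand}.

Next we use the o-minimal structure $\RR_{\rm an}$ \cite{DM}. Functions analytic
near a compact box are definable on it. Algebraic operations and suprema preserve
definability. The sets of a definable family of subsets of the line consist of a
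bounded number of points and intervals, so their length is definable. A positive
definable function of $r$ is equivalent to $cr^\lambda$ as $r\to0$, with
$\lambda$ rational.

Call a measurable function $\varphi(z,r)$, with $z$ in a box, \emph{tame} if
$\varphi=\psi\,r^{o(1)}$ uniformly in $z$, where $\psi$ is definable and
$r^C\le\psi\le r^{-C}$. Sums, products and quotients of tame functions are tame.
So are integrals over one coordinate, say $z_1\in[0,1]$. Indeed, the function
$\psi_*=\sup_{h>0}h\operatorname{Leb}\{z_1:\psi\ge h\}$ is definable, lies
between $r^C$ and $r^{-C}$, and satisfies
\[
\psi_*\le\int_0^1\psi\,\dd z_1\le r^C+\int_{r^C}^{r^{-C}}\frac{\psi_*}{h}\,\dd h
\le\psi_*\bigl(1+2C\ln(1/r)\bigr).
\]
Take $L=l+3$. The functions $\mathcal V+r^L$ and $\mathcal W+r^{2L}$ are
integrals of tame functions, hence tame. Their quotient
$(\mathcal W+r^{2L})/(\mathcal V+r^L)$ differs from $\mathcal W/\mathcal V$ by at
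most $Cr^L$, because $\mathcal W\le C\mathcal V^2$. This replacement changes
$\Lambda(r)\ge r^2$ by $O(r^3)$. Therefore $\Lambda$ is tame, and
$\Lambda(r)=r^{\lambda+o(1)}$ with a rational $\lambda\in[0,2]$. The first
assertion follows from \eqref{sand} as $\alpha\to0$.

Finally, take $Y_t\equiv y_0$, $f=(\vartheta,\vartheta^jy)^\top$ and the prior
density $i\vartheta^{i-1}$ on $[0,1]^2$, with integers $i,j\ge1$. Then
$\mathcal R_t$ is of the order of
$\int_0^1\min(1,\e^2\vartheta^{-2j})\vartheta^{i-1}\dd\vartheta$. The lower bound
holds even for known $\vartheta$. The upper bound is attained by least squares
over $[0,1]^2$, for which $\vartheta^j|\hat y_0-y_0|\le C\e|W_t|$. So
$\lambda=\min(2,i/j)$. The value $\lambda=0$ is obtained for $f=0$.
\end{proof}

\subsubsection{Deterministic initial value}

Put $m_t(u)=\Ex_u(Y_t|X^t)$. The next theorem needs no prior. It shows that the
restriction to functions of $\Xi_t$ costs nothing asymptotically, whether the
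risk is compared pointwise, on average or in the minimax sense.

\begin{theorem}\label{T4}
Let $\UU$ be compact and $t\in(0,T]$. For any estimator $\tilde m=\tilde m(X^t)$
there is an estimator $\psi=\psi(\Xi_t)$ such that for all $u\in\UU$
\[
\Ex_u|\psi-m_t(u)|^2\le(1+C\delta)\,\Ex_u|\tilde m-m_t(u)|^2+C\delta\e^2 .
\]
The same inequality holds with $Y_t$ in place of $m_t(u)$.
\end{theorem}

\begin{proof}
Put $\Pb^\star_u=e^\Delta\bar\Pb_u=\rho\,\Pb_u$. Under this finite measure $X^t$
has the density $\exp(\ell_t^\star(u)+\bar\ell_t)$. By the factorization theorem
$\Xi_t$ is sufficient for the normalized family of laws of $X^t$. Let $[\,\cdot\,]$
be the projection on a ball which contains the unit neighbourhood of all points
$y_u(t)$. Define $\psi=\Ex^\star([\tilde m]\,|\,\Xi_t)$; it does not depend on
$u$. The variable $n_u=[m_t^\star(u)]$ is a function of $\Xi_t$, so by Jensen's
inequality
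\[
\int|\psi-n_u|^2\,\dd\Pb_u^\star\le\int|[\tilde m]-n_u|^2\,\dd\Pb_u^\star .
\]
By Lemma~\ref{L2}, $\bar\Pb_u(|\Delta|>C_0\delta)\le2\e^{cC_0}$. Take $C_0$ large
and use \eqref{bad}. We obtain $|\ln\rho|\le C\delta$ outside an event of measure
at most $C\e^4$ for both $\Pb_u$ and $\Pb_u^\star$. The integrands above are
bounded, and $|[\tilde m]-n_u|\le|\tilde m-n_u|$. Hence
\[
\Ex_u|\psi-n_u|^2\le e^{C\delta}\,\Ex_u|\tilde m-n_u|^2+C\e^4 .
\]
For the prior concentrated at $u$ we have $\|D_t\|_2\le C\e^2$, so \eqref{MS}
gives $\|m_t^\star(u)-m_t(u)\|_2\le C\delta\e$. Also
$|[m_t(u)]-m_t(u)|\le|m_t(u)-y_u(t)|^2$, which is $O(\e^2)$ in $L^2$. Thus
$\|n_u-m_t(u)\|_2\le C\delta\e$, and
\[
\|\psi-m_t(u)\|_2\le e^{C\delta}\|\tilde m-m_t(u)\|_2+C\delta\e .
\]
Squaring gives the first assertion. Adding $\Ex_u|Y_t-m_t(u)|^2$ to both sides
gives the second.
\end{proof}

\subsection{Memory of the filter}

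Any number of real coordinates can be coded by one, so we state the lower bounds
in bits. Call a statistic $\Sigma=\Sigma(X^T)$ \emph{$\delta$-sufficient} if for
every prior there is a probability measure $\tilde\mu$ on $\UU$, depending on the
observations only through $\Sigma$, such that
$\Ex\|\tilde\mu-\mu_T\|_{\rm var}\le\delta$. Let $\mathcal M(\e,\delta)$ be the
binary logarithm of the least number of values of such a statistic. The statistic
is not required to be recurrent.

\begin{theorem}\label{T5}
{\rm (i)} If $\UU$ is compact and $C\kappa\le\delta\le\delta_0$, then
\[
\log_2\mathcal N(\e)-C\le\mathcal M(\e,\delta)\le
\log_2\mathcal N(\e)+C\ln^3(1/\delta).
\]
The upper bound is attained by rounding the state of the filter \eqref{rec}.

{\rm (ii)} There is a linear system satisfying Conditions $\mathcal A$, with
$\mathcal N(\e)=1$, such that for all $\e$ and all small $\delta$
\[
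\mathcal M(\e,\delta)\ge c\,\frac{\ln^3(1/\delta)}{(\ln\ln(1/\delta))^2}.
\]

{\rm (iii)} There is a linear system with infinitely differentiable coefficients
and $\mathcal N(\e)\le C/\e$ such that, for a fixed $\delta>0$ and a sequence
$\e\to0$, we have $\mathcal M(\e,\delta)\ge\frac12\,2^{\sqrt{\log_2(1/\e)}}$.
\end{theorem}

\begin{proof}
(i) The function $\ell_T^\star$ is determined by $\bar u$, which takes
$\mathcal N(\e)$ values, and by the $O(N^2)$ entries of
$\hat e,I_j(T),I_{jk}(T)$. It is affine in these entries. The sum of the absolute
values of the coefficients is at most
$C(1+\|w_u\|_\DD)\le C\tau^{-\nu}\Gamma_u$. Rounding the entries to multiples of
$\delta^2\tau^\nu$ changes $\Delta$ by at most $C\delta^2\Gamma_u$. So the bound
on $\Delta$ in Lemma~\ref{L2}, and with it \eqref{TV}, remain valid.

Under $\bar\Pb$ the entries have first moments at most $C\tau^{-2\nu}$, as in the
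proof of Lemma~\ref{L2}. By \eqref{bad}, they are all bounded by $\delta^{-C}$
outside an event of $\Pb$-probability $C(\delta+\kappa)$. On that event we store
one special symbol. Each entry now takes $O(\ln(1/\delta))$ bits. Replacing
$\delta$ by $c\delta$ gives the upper bound.

For the lower bound choose a maximal set $u_1,\dots,u_M$ for which the points
$\Pi_{\tau_0}S_{u_i}\in\RR^l$ are $C_0\e$-separated. By Lemma~\ref{L1} and a
covering of balls in $\RR^l$, we have $\mathcal N(\e)\le CM$. Take the uniform
prior on this set. If $C_0$ is large, then by \eqref{hatS} the nearest point rule
finds $u$ with probability at least $0.9$. Hence
\[
\Ex\,\mu_T(\{u\})=\Ex\sum_i\mu_T(\{u_i\})^2\ge
\bigl(\Ex\max_i\mu_T(\{u_i\})\bigr)^2\ge0.81 .
\]
If $\Sigma$ takes $2^{\mathcal M}$ values, then
$\Ex\,\tilde\mu(\{u\})\le2^{\mathcal M}/M$. So
$2^{\mathcal M}\ge(0.81-\delta)M$.

(ii) Take $T=1$, $\vartheta=(\alpha_1,\alpha_2,\theta_1,\theta_2)\in[-1,1]^4$ and
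\[
\dd X^i_t=\alpha_ie^{\theta_it}Y_t\,\dd t+\e\,\dd W^i_t,\quad i=1,2,\qquad
\dd Y_t=\e e^{t/2}\dd V_t,\quad Y_0=0 .
\]
The law of $\xi=X/\e$ does not depend on $\e$, and under $\Pb_0$ it is the Wiener
measure. Let $L(\vartheta)$ be the likelihood ratio of $X^T$ with respect to
$\Pb_0$, and let $\Sigma$ be $\delta$-sufficient. The uniform prior on
$\{0,\vartheta\}$ gives a function $\pi_\vartheta(\Sigma)$ such that
\begin{equation}\label{pair}
\Ex_0\bigl|\pi_\vartheta(\Sigma)-(1+L(\vartheta))^{-1}\bigr|\le2\delta .
\end{equation}

\emph{Step 1: $\Sigma$ determines many double integrals.} The ratio $L$ is the
average over $V$ of the stochastic exponential of $\int\varphi^\top\dd\xi$, where
$\varphi^i_t=\alpha_ie^{\theta_it}Y_t/\e$. Let $|\alpha_1|=|\alpha_2|=\alpha$ be
small and expand the exponential in Wiener chaos. The odd terms average to zero.
The terms of order at least four have total squared $L^2$-norm at most
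$\Ex\sum_{k\ge4}\|\varphi\|_{[0,1]}^{2k}/k!\le C\alpha^8$. The covariance of
$Y/\e$ is $e^{r\wedge s}-1$. Hence in $L^2(\Pb_0)$ we have $L=1+O(\alpha^2)$ and
\begin{gather*}
L(\alpha,\alpha,\theta)-L(\alpha,-\alpha,\theta)=2\alpha^2Q(\theta)+O(\alpha^4),\\
Q(\theta)=\int_0^1\!\!\int_0^1(e^{r\wedge s}-1)e^{\theta_1r+\theta_2s}\,
\dd\xi^1_r\,\dd\xi^2_s .
\end{gather*}
Take $\alpha=\delta^{1/4}$. By \eqref{pair},
$|\pi_\vartheta^{-1}-1-L|\le C\delta^{7/8}$ with probability at least
$1-C\delta^{1/8}$. So $\Sigma$ determines $Q(\theta)$ within $\delta^{1/4}$ with
probability at least $1-C\delta^{1/8}$.

For an integer $J\ge2$ consider the vector
$\mathbf Q=(Q(j/J,k/J))_{0\le j,k<J}$. With probability at least
$1-CJ^2\delta^{1/8}$ it lies in one of $2^{\mathcal M}$ fixed cubes with side
$2\delta^{1/4}$.

\emph{Step 2: $\mathbf Q$ is not concentrated.} For $x=(x_{jk})\in\RR^{J^2}$ put
$q_x(r,s)=\sum x_{jk}e^{(jr+ks)/J}$ and
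\[
\Psi_x(s)=\int_0^1(e^{r\wedge s}-1)q_x(r,s)\,\dd\xi^1_r
=\sum_{j,k}x_{jk}e^{ks/J}\int_0^se^{v}\int_v^1e^{jr/J}\dd\xi_r^1\,\dd v .
\]
Given $\xi^1$, the vector $\mathbf Q$ is Gaussian, and $x\cdot\mathbf Q$ has
variance $\|\Psi_x\|^2_{[0,1]}$. We show that with probability at least $0.8$
\begin{equation}\label{nondeg}
\inf_{|x|=1}\|\Psi_x\|_{[0,1]}\ge J^{-C_1J}.
\end{equation}

Let $\mathcal P$ be the space of functions $g(r)=\sum_{0\le j<2J}g_je^{jr/J}$.
For any interval $\mathcal J\subset[0,1]$ of length $1/(6J^2)$
\begin{equation}\label{coef}
\max_j|g_j|\le J^{CJ}\|g\|_{L^2(\mathcal J)} .
\end{equation}
To see this, pass to the variable $e^{r/J}$. It runs over a subinterval of
$[1,2]$ of length at least $1/(6J^3)$. The orthonormal Legendre polynomials of
degree less than $2J$ on such an interval have coefficients at most $J^{CJ}$.

Fix $x$ with $|x|=1$ and an index $j_0$ with $\max_k|x_{j_0k}|\ge1/J$. Divide
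$[0,1]$ into $2J^2$ equal intervals $\mathcal J_i$. By \eqref{coef}, the middle
third of $\mathcal J_i$ contains a point $s_i$ such that
$|\sum_kx_{j_0k}e^{ks_i/J}|\ge J^{-CJ}$. Consider the kernel
$k_i(r)=(e^{r\wedge s_i}-1)q_x(r,s_i)$. It coincides with one element of
$\mathcal P$ for $r<s_i$ and with another for $r>s_i$. Their coefficients of
$e^{(J+j_0)r/J}$ differ by the last sum.

Apply \eqref{coef} on the two outer thirds of $\mathcal J_i$. It follows that the
distance from $k_i$ to $\mathcal P$ in $L^2(\mathcal J_i)$ is at least
$\omega=J^{-CJ}$. On $\mathcal J_i$ all the other kernels belong to
$\mathcal P$. Hence $\|\sum z_ik_i\|_{[0,1]}\ge\omega|z|$ for all $z$. So the
Gaussian vector $(\Psi_x(s_i))_i$ has covariance at least $\omega^2\mathrm{Id}$,
and
\[
\Pb_0\bigl(\sup|\Psi_x|\le h\bigr)\le(h/\omega)^{2J^2},\qquad h>0 .
\]

With probability $0.9$ we have $\sup|\xi^1|\le C$, and then
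$\|\Psi_x\|_{C^1}\le C_2J|x|$ for all $x$. The unit sphere has a net with mesh
$h/(2C_2J)$ and at most $(C_3J/h)^{J^2}$ points. Take $h=\omega^2/(10C_3J)$ and
sum the above probabilities over the net. We find that with probability at least
$0.8$ both the $C^1$ bound and the inequality $\sup|\Psi_x|\ge h/2$ hold for all
unit $x$. Together they give $\|\Psi_x\|^2_{[0,1]}\ge ch^3/J$, which is
\eqref{nondeg}.

\emph{Step 3: counting.} On the event \eqref{nondeg}, which depends only on
$\xi^1$, the conditional density of $\mathbf Q$ is at most
$(2\pi)^{-J^2/2}J^{C_1J^3}$. Choose
$J=\lfloor c\ln(1/\delta)/\ln\ln(1/\delta)\rfloor$ with $c$ so small that
$J^{C_1J}\le\delta^{-1/8}$. For small $\delta$, Step 1 gives
\[
0.7\le2^{\mathcal M}\bigl(\delta^{1/4}J^{C_1J}\bigr)^{J^2}\le
2^{\mathcal M}\delta^{J^2/8}.
\]
This proves (ii).

(iii) Take $T=1$, $\Theta=[0,1]$, $a=b=0$, $y_0=1$ and
\[
f(\vartheta,y,t)=y\sum_{k\ge1}2^{-k^2}\sum_{j=1}^{2^k}
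\chi_{kj}(\vartheta)\sqrt2\sin(\pi jt).
\]
Here $\chi_{kj}$ are rescaled copies of one smooth bump function with maximum 1.
They are supported in the $2^k$ intervals of length $4^{-k}$ which form
$[2^{-k},2^{1-k}]$. All differentiated series converge uniformly on bounded sets,
so $f$ is infinitely differentiable and $\mathcal N(\e)\le C/\e$.

Let $\e=2^{-k^2}$. At the maximum point of $\chi_{kj}$ the likelihood ratio is
$\exp(g_j-1/2)$, where $g_1,\dots,g_{2^k}$ are independent standard Gaussian
variables under $\Pb_0$. By \eqref{pair}, a $\delta$-sufficient statistic
determines the sign of each $g_j$ with error probability at most $C\sqrt\delta$.
This is less than $0.1$ for small $\delta$. By Fano's inequality the statistic
then contains at least half a bit of information about each sign. The signs are
independent, so $\mathcal M\ge2^{k-1}$.
\end{proof}

\section{Discussion}

For analytic systems the questions raised in \cite{Ku25} have a common answer.
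One preliminary estimator serves all models, because it has to estimate only the
output. The learning interval causes no first order loss, because its
observations are kept in the statistics \eqref{M}. For a random initial value the
natural lower bound is $\mathcal R_t$ itself, and \eqref{filter} attains it at
all times, whatever its order.

If some estimator of $Y_t$ has an error of order $\e$ in $L^4$, then
$\|D_t\|_2=O(\e^2)$. By \eqref{MS}, a filter of fixed dimension then has excess
risk $O((\delta+\kappa)^2\e^2)$. On the other hand, consider filters which
approximate all posteriors and keep $O(\ln(1/\delta))$ digits of each coordinate.
In the example of Theorem~\ref{T5}(ii) they need $\ln^{2-o(1)}(1/\delta)$
coordinates. In this sense the number of equations in \eqref{rec} is nearly
minimal.

The results concern the number of recurrent equations and the memory. They do not
bound the cost of finding $\bar u$ or of the finite-dimensional integration in
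\eqref{filter}, although neither operation needs the past observations. The proof
of Lemma~\ref{L1} gives no explicit value of $\nu$. For nonlinear systems the
accuracy is limited by the linearization error $\kappa$. We do not know whether
the factor $(\ln\ln(1/\delta))^2$ between the bounds of Theorem~\ref{T5} can be
removed.

\end{document}
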